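\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem*{thms}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\Normal}{\mathcal N}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title{On the Sharp Integration Time for Hamiltonian Monte Carlo with Random Convex Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider exact Hamiltonian Monte Carlo in which a new potential is drawn at random for each trajectory. Lu and Nowicki proved convergence in distribution for quadratic potentials. We treat all convex potentials with $L$-Lipschitz gradient. For integration times $T$ with $T\sqrt L<1+\pi/2$, and under a first moment condition, the outputs converge in total variation if and only if the averaged potential defines a finite measure. The constant $1+\pi/2$ is optimal in every dimension. Convergence can fail at this value, and beyond it two strongly convex potentials with a quadratic average can drive the outputs to infinity exponentially fast.
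\end{abstract}

\section{Introduction}
\label{sec:intro}

Hamiltonian Monte Carlo (HMC) samples a density proportional to $e^{-U}$ by repeatedly drawing a Gaussian momentum and following the Hamiltonian motion for a time $T$. When $U$ is a sum over a large data set, it is often replaced by a random estimate~\cite{CFG}. One way to do so is to draw a new potential for each trajectory and to omit the Metropolis--Hastings correction; Betancourt~\cite{Bet} discusses the bias of this scheme. Each step then preserves a different measure, and it is not clear that the outputs converge at all. Lu and Nowicki~\cite[Theorem~2]{LN} proved that they converge in distribution when all the targets are Gaussian. Their proof uses explicit formulae for one step, which lead to an affine random recursion for the mean and the covariance.

Beyond the Gaussian case, the results we know of rely on couplings and short trajectories. Chen and Vempala~\cite{CV}, improving on Mangoubi and Smith~\cite{MS}, showed that one step is a contraction if the potential is strongly convex, its gradient is $L$-Lipschitz, and $T\sqrt L\le 1/2$. This estimate is pathwise, so it passes to random potentials through the theory of iterated random functions~\cite{DF}. Building on~\cite{BEZ}, Chak and Monmarch\'e~\cite[Theorem~2.1]{CM} treat discretized chains with stochastic gradients, when every potential is strongly convex outside a fixed ball and $T\sqrt L$ is at most $1/16$. Recent results for long trajectories, such as~\cite{MSWW}, concern a fixed target and use its invariance.

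In this paper we determine how long the trajectories may be for random convex potentials. Theorem~\ref{thm:main} shows that for $T\sqrt L<1+\pi/2$, under a first moment condition, the outputs converge in total variation exactly when the averaged potential defines a finite measure. The individual potentials need not be strongly convex, or even bounded below. Theorem~\ref{thm:sharp} shows that this statement is false for every $T\sqrt L\ge1+\pi/2$. When the average grows quadratically, Theorem~\ref{thm:log} needs only a logarithmic moment and allows non-convex perturbations. It contains the convergence theorem of~\cite{LN}, with total variation in place of weak convergence (Corollary~\ref{cor:gauss}). Unlike the coupling results, ours give no explicit rates, and they concern the exact motion only.

The Gaussian formulae are replaced by a sharp inequality for one step, Theorem~\ref{thm:step}. Its proof starts from the classical virial computation, in which the squared distance is differentiated twice along the motion; see~\cite{WSF,MSWW} for related averaging estimates under convexity. The additional ingredient is the solution of a constrained variational problem for the velocity, which produces the constant $1+\pi/2$. Splitting off the random gradient at the minimizer of the average is a standard device for stochastic gradient descent, see e.g.~\cite{NSW}. Our proof of irreducibility adapts an idea of Durmus, Moulines and Saksman~\cite{DMS}.

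\medskip
Sec.~\ref{sec:one} deals with a single potential and proves Theorem~\ref{thm:step}. In Sec.~\ref{sec:random} the potential changes from step to step. There we bound the moments along arbitrary sequences, prove the two convergence theorems, and construct the divergent examples.

\section{Hamiltonian Monte Carlo for a Convex Potential}
\label{sec:one}

We fix the notation, prove the inequality for one step, and then show that one step spreads mass over every ball.

\subsection{The setting in $\Real^d$}

For a potential $U$ with Lipschitz gradient, the motion started at $(q,p)$ is the solution of
\begin{equation}\label{eqn:motion}
Q'=P,\qquad P'=-\nabla U(Q),\qquad Q(0)=q,\quad P(0)=p.
\end{equation}
One step of HMC draws $p\sim\Normal(0,I)$ and moves from $q$ to $Q(T)$. A Gaussian auxiliary distribution with any fixed covariance $\Sigma_{\mathfrak g}$ is reduced to this case by the change of variables $q\mapsto\Sigma_{\mathfrak g}^{1/2}q$.

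For $L>0$ and $0\le m\le L$, let $\cC(m,L)$ be the class of potentials $U$ such that $\nabla U$ is $L$-Lipschitz and $U(q)-m|q|^2/2$ is convex. Put
\[
T_*(m,L)=\frac{\pi}{2\sqrt L}+\frac{\arcsin\sqrt{m/L}}{\sqrt m},
\qquad
T_*(0,L)=\frac{1+\pi/2}{\sqrt L}.
\]
As $m$ goes from $0$ to $L$, the product $T_*\sqrt L$ increases from $1+\pi/2$ to $\pi$. If $T\sqrt L\ge\pi/2$, let
\begin{equation}\label{eqn:c}
s=\sqrt{\frac Lm}\,\sin\Big(\sqrt m\Big(T-\frac{\pi}{2\sqrt L}\Big)\Big),
\qquad c=\frac{2(1-s^2)}{LT^2},
\end{equation}
where $s=T\sqrt L-\pi/2$ for $m=0$. If $T\sqrt L<\pi/2$, let $c=8/\pi^2$. For $T\le T_*$ we have $0\le c<1$, and $c>0$ when $T<T_*$. We also write
\begin{equation}\label{eqn:notation}
\begin{aligned}
g&=\nabla U(0), & f(q)&=U(q)-U(0)-g\cdot q, & D(q)&=T^2f(q),\\
b&=Tp-\tfrac12T^2g, & \beta&=T|p|+\tfrac12T^2|g|.
\end{aligned}
\end{equation}
Thus $f\in\cC(m,L)$ has its minimum $0$ at the origin, and $0\le D(q)\le\pi^2|q|^2/2$ for $T\le T_*$.

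\begin{rem}[Normalization]\label{rem:norm}
If $T\sqrt L<\pi/2$, we may enlarge $L$ until $T\sqrt L=\pi/2$ without changing $c$. Replacing $(U,T,p)$ by $(U/L,T\sqrt L,p/\sqrt L)$ changes none of $Q(T),D,b,\beta,c$. In proofs we may therefore take $L=1$ and $T\ge\pi/2$. Then
$f(y)\ge f(x)+\nabla f(x)\cdot(y-x)+\frac12|\nabla f(y)-\nabla f(x)|^2$
for all $x,y$, by~\cite[Theorem~2.1.5]{Nes}. Taking $x=0$ or $y=0$ gives
\begin{equation}\label{eqn:convex}
|\nabla f(q)|^2\le 2f(q),\qquad 2q\cdot\nabla f(q)\ge 2f(q)+|\nabla f(q)|^2 .
\end{equation}
\end{rem}

\subsection{Distance to the minimizer, one step}

\begin{thm}\label{thm:step}
Let $U\in\cC(m,L)$ and $0<T\le T_*(m,L)$.
\begin{enumerate}
\item[(a)] If $g=0$ and $p=0$, then
\begin{equation}\label{eqn:rest}
|Q(T)|^2\le|q|^2-cD(q).
\end{equation}
Whenever $T\sqrt L\ge\pi/2$, equality holds for some such $U$ and some $q$ with $D(q)>0$.
\item[(b)] If $m=0$, then for arbitrary $g$ and $p$,
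\begin{equation}\label{eqn:forced}
|Q(T)|^2\le|q|^2+2q\cdot b-cD(q)+25\beta\sqrt{D(q)}+17\beta^2 .
\end{equation}
\end{enumerate}
\end{thm}

It matters that the error in~\eqref{eqn:forced} contains no term of order $\beta|q|$. Such a term would swamp $cD(q)$ for potentials of linear growth. The proof rests on the following lemma.

\begin{lem}[The extremal velocity]\label{lem:var}
Let $T\ge\pi/2$, and let $w\in C^1([0,T];\Real^d)$ satisfy $w(0)=0$ and $|w|^2+|w'|^2\le r^2$. Then
\[
\int_0^T(T-t)\big(3|w|^2-|w'|^2\big)\,dt\le r^2\Big(\frac{T^2}2-1+\Big(T-\frac\pi2\Big)^2\Big).
\]
\end{lem}

\begin{proof}
By homogeneity let $r=1$. Put $\rho(t)=T-t$. For $0\le t<\pi/2$, with $\tau=\pi/2-t$, define
\[
a(t)=2\rho(t)-\frac{\tau-\sin\tau\cos\tau}{\sin^2\tau}.
\]
Since $\tau\cos\tau\le\sin\tau$, the fraction lies in $[0,\tau]$. As $\tau\le\rho$, we get $\rho\le a\le2\rho$. Differentiation gives $(a\cos^2t)'=-4\rho\sin t\cos t$, that is, $a'\cot t=2a-4\rho$. Hence, on $(0,\pi/2)$,
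\begin{align*}
(a-\rho)\big(|w|^2+|w'|^2\big)-\rho\big(3|w|^2-|w'|^2\big)
&=a|w'|^2+(a-4\rho)|w|^2\\
&=a|w'-w\cot t|^2+\big(a|w|^2\cot t\big)'.
\end{align*}
The function $a|w|^2\cot t$ tends to $0$ at both ends of this interval, because $a$ is bounded and $|w(t)|\le t$. Since $a-\rho\ge0$, it follows that
\[
\int_0^{\pi/2}\rho\big(3|w|^2-|w'|^2\big)\,dt\le\int_0^{\pi/2}(a-\rho)\,dt,
\]
with equality for the scalar function $w=\sin t$. The right side therefore equals
\[
\int_0^{\pi/2}\rho\,(1-2\cos2t)\,dt=\int_0^{\pi/2}\rho\,dt-1 .
\]
The interval $[\pi/2,T]$ contributes at most
$3\int_{\pi/2}^T\rho\,dt=\int_{\pi/2}^T\rho\,dt+(T-\pi/2)^2$. Adding the two parts proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Take $L=1$ and $T\ge\pi/2$, as in Remark~\ref{rem:norm}.

\medskip\noindent
{\bf Part (b):} Put
\[
b(t)=tp-\tfrac12t^2g,\qquad z=Q-b(t),\qquad w=z',\qquad u=\nabla f(Q).
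\]
Then $z(0)=q$, $w(0)=0$, $w'=-u$, and $|b(t)|\le\int_0^T|b'|\le\beta$. The function $h=|w|^2+2f(Q)$ satisfies $h'=2u\cdot b'(t)$, so $|h'|\le2\sqrt h\,|b'|$ by~\eqref{eqn:convex}. With $R=\sqrt{2f(q)}$ this gives $|\sqrt h-R|\le\beta$ on $[0,T]$. Therefore
\begin{equation}\label{eqn:h}
|w|^2+|w'|^2\le h\le(R+\beta)^2,\qquad h\ge R^2-2R\beta .
\end{equation}
By~\eqref{eqn:convex} and~\eqref{eqn:h},
\begin{align*}
(|z|^2)''&=2|w|^2-2u\cdot Q+2u\cdot b(t)\\
&\le 3|w|^2-|w'|^2-h+2(R+\beta)\beta\\
&\le 3|w|^2-|w'|^2-R^2+4R\beta+2\beta^2 .
\end{align*}
We multiply by $T-t$, integrate, and apply Lemma~\ref{lem:var} with $r=R+\beta$. Since $s=T-\pi/2\in[0,1]$,
\begin{align*}
|z(T)|^2-|q|^2&\le\Big(\frac{T^2}2-(1-s^2)\Big)(R+\beta)^2+\frac{T^2}2\big(-R^2+4R\beta+2\beta^2\big)\\
&\le-(1-s^2)R^2+3T^2R\beta+\tfrac32T^2\beta^2 .
\end{align*}
Next, $Q(T)=z(T)+b$ and $|z(T)-q|\le T(R+\beta)$, so
\[
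|Q(T)|^2\le|z(T)|^2+2q\cdot b+2T(R+\beta)\beta+\beta^2 .
\]
We have $(1-s^2)R^2=cD(q)$ and $R^2=2D(q)/T^2\le D(q)$. For $T\le1+\pi/2$ we also have $3T^2+2T\le25$ and $\frac32T^2+2T+1\le17$. This proves~\eqref{eqn:forced}, and with it~\eqref{eqn:rest} for $m=0$.

\medskip\noindent
{\bf Part (a), up to time $\pi/2$:} Now let $m=\mu^2$ with $0<\mu\le1$, and let $g=p=0$. Write $N=|Q|^2$. Conservation of energy reads $|P|^2+2f(Q)=R^2$. By~\eqref{eqn:convex}, $Q\cdot\nabla f(Q)\ge|P'|^2$, so $N''\le2|P|^2-2|P'|^2$. As $P(0)=0$, Wirtinger's inequality gives $\int_0^{\pi/2}|P|^2\le\int_0^{\pi/2}|P'|^2$. Together with part (b) at time $\pi/2$, this yields
\begin{equation}\label{eqn:quarter}
N'(\pi/2)\le0,\qquad N(\pi/2)\le|q|^2-R^2 .
\end{equation}

\noindent
{\bf Part (a), after time $\pi/2$:} The function $\varphi(x)=f(x)-\mu^2|x|^2/2$ is convex, with minimum $0$ at the origin. Hence $\varphi(x)\ge0$ and $x\cdot\nabla\varphi(x)\ge0$. On $[\pi/2,T]$ put
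\[
C=\cos(\mu(T-t)),\qquad S=\frac{\sin(\mu(T-t))}{\mu},\qquad
\Psi=|CQ+SP|^2+2S^2\varphi(Q).
\]
Here $C,S\ge0$, since $\mu(T-\pi/2)\le\arcsin\mu$. From $(CQ+SP)'=-S\nabla\varphi(Q)$ we obtain
\[
\Psi'=-2CS\big(Q\cdot\nabla\varphi(Q)+2\varphi(Q)\big)\le0 .
\]
By conservation of energy, $\Psi=(C^2-\mu^2S^2)N+CSN'+S^2R^2$. Since $S(\pi/2)=s$, the bounds~\eqref{eqn:quarter} give
\[
N(T)=\Psi(T)\le\Psi(\pi/2)\le N(\pi/2)+s^2R^2\le|q|^2-(1-s^2)R^2,
\]
which is~\eqref{eqn:rest}.

\medskip\noindent
{\bf Equality:} On the line let $U(x)=x^2/2$ for $x\ge0$ and $U(x)=mx^2/2$ for $x\le0$. The motion from rest at $q=1$ reaches the origin at time $\pi/2$ with velocity $-1$. Thus $Q(T)=-s$, and both sides of~\eqref{eqn:rest} equal $s^2$. In higher dimension, add $\frac12\sum_{j\ge2}q_j^2$ to the potential.
\end{proof}

We shall also follow the motion in a potential $U+W$, where $\nabla W$ is bounded and Lipschitz and $W$ need not be convex. In that case $g,f,D,c$ still refer to $U$, and we extend the definition of $\beta$ to
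\begin{equation}\label{eqn:beta}
\beta=T|p|+\tfrac12T^2\big(|g|+\|\nabla W\|_\infty\big).
\end{equation}

\begin{cor}[Perturbed motion]\label{cor:pert}
Let $U\in\cC(m,L)$ and $T\sqrt L\le\pi$. Let $Q$ be the motion in $U+W$ from $(q,p)$, and let $Q^0$ be the motion in $f$ from $(q,0)$. Then $|Q(T)-Q^0(T)|\le12\beta$. In particular, if $T\le T_*(m,L)$,
\begin{equation}\label{eqn:crude}
|Q(T)|\le\sqrt{|q|^2-cD(q)}+12\beta .
\end{equation}
\end{cor}

\begin{proof}
On $[0,T]$ the function $\delta=|Q-Q^0|$ satisfies $\delta(t)\le\beta+L\int_0^t(t-\tau)\delta(\tau)\,d\tau$. Iterating gives $\delta(T)\le\beta\cosh(T\sqrt L)\le12\beta$. Now apply~\eqref{eqn:rest} to $f$.
\end{proof}

\subsection{Spreading of mass, one step}

Let $B_r$ be the closed ball of radius $r$ about the origin.

\begin{lem}[Minorization]\label{lem:minor}
Let $U\in\cC(0,L)$, let $0<T\sqrt L<\pi$, and let $W$ be as above. Let $p\sim\Normal(0,\Gamma)$ with $\Gamma$ positive definite. For every $r>0$ there is $\varepsilon_r>0$ such that the motion in $U+W$ satisfies
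\[
\Prob[Q(T)\in A]\ge\varepsilon_r\Leb(A\cap B_r)\qquad\text{for all $q\in B_r$ and all Borel sets $A$.}
\]
\end{lem}

\begin{proof}
Write $F=\nabla(U+W)$. Given $q,\bar q\in B_r$, let $y_0$ be the affine path from $q$ to $\bar q$ on $[0,T]$. Let $G$ be the inverse of $-d^2/dt^2$ with Dirichlet boundary conditions. It is a compact operator of norm $T^2/\pi^2$ on $L^2([0,T];\Real^d)$. We have
\[
\|F(y)\|_2\le L\|y\|_2+\sqrt T\big(|g|+\|\nabla W\|_\infty\big)
\qquad\text{and}\qquad LT^2/\pi^2<1 .
\]
So the continuous compact map $y\mapsto y_0+G[F(y)]$ sends a closed ball into itself, and the radius of this ball can be chosen independently of $q,\bar q\in B_r$. By Schauder's theorem the map has a fixed point $y$ in the ball. This is a motion from $q$ to $\bar q$, and its initial velocity
\[
y'(0)=\frac{\bar q-q}T+\int_0^T\Big(1-\frac tT\Big)F(y(t))\,dt
\]
is bounded in norm by a number $r'$ independent of $q,\bar q\in B_r$.

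Thus the map $\Phi:p\mapsto Q(T)$ satisfies $\Phi(B_{r'})\supset B_r$. It is Lipschitz with constant $\Lambda=T\cosh(T\sqrt{L'})$, where $L'$ is a Lipschitz constant of $F$. Hence
$\Leb(A\cap B_r)\le\Lambda^d\Leb(B_{r'}\cap\Phi^{-1}A)$.
We take for $\varepsilon_r$ the product of $\Lambda^{-d}$ and the minimum of the density of $p$ on $B_{r'}$.
\end{proof}

\section{HMC with Random Convex Potentials}
\label{sec:random}

From now on $O_k$ is the position after $k$ steps, and step $k$ uses its own potential. Sec.~\ref{sec:vary} allows arbitrary sequences of potentials. Sec.~\ref{sec:iid} proves convergence for i.i.d.\ potentials, and Sec.~\ref{sec:sharp} shows that the bounds on $T$ are optimal.

\subsection{Bounded moments along arbitrary sequences}
\label{sec:vary}

\begin{prop}\label{prop:moments}
Fix $0<m\le L$ and $0<T<T_*(m,L)$. Let the potentials $U_k\in\cC(m,L)$ be chosen in any way, possibly depending on the past, with $|\nabla U_k(0)|$ bounded by a constant. Let the momenta be standard Gaussian. Then $\sup_k\ex|O_k|^r<\infty$ for every starting point and every $r\ge1$.
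\end{prop}

\begin{proof}
Since $D(q)\ge mT^2|q|^2/2$, inequality~\eqref{eqn:crude} gives $|O_k|\le\gamma|O_{k-1}|+12\beta_k$ with $\gamma=(1-cmT^2/2)^{1/2}<1$. The $\beta_k$ are bounded in $L^r$, so Minkowski's inequality completes the proof.
\end{proof}

\subsection{Independent potentials in any dimension}
\label{sec:iid}

Let $(U,W,T,\Gamma)$ be random, with an arbitrary joint law. Here $U$ and $W$ are jointly measurable random functions, $\nabla W$ is almost surely bounded and Lipschitz, and $\Gamma$ is a positive definite matrix. Each step uses a fresh copy of these data, independent of the past. It draws $p\sim\Normal(0,\Gamma)$ and follows the motion in $U+W$ for time $T$. Standard HMC has $\Gamma=I$; we allow other matrices in order to include the random kinetic energies of Corollary~\ref{cor:gauss}.

\begin{asm}\label{asm:time}
There are random variables $m,L$ such that, almost surely, $U\in\cC(m,L)$ and $0<T<T_*(m,L)$.
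\end{asm}

In particular, Assumption~\ref{asm:time} holds if $U$ is convex with $L$-Lipschitz gradient and $0<T\sqrt L<1+\pi/2$ almost surely. No uniform gap is required.

The sequence $O_k$ is a Markov chain, whose kernel we denote by $\cK$. Averaging Lemma~\ref{lem:minor} over the data gives constants $\varepsilon_r>0$ with
\begin{equation}\label{eqn:minor}
\cK(q,A)\ge\varepsilon_r\Leb(A\cap B_r),\qquad q\in B_r,\quad r>0 .
\end{equation}
Since $Q(T)$ is continuous in $q$, the kernel is Feller. By the Krylov--Bogolyubov theorem, it has an invariant probability measure as soon as $(O_k)$ is tight for some initial law.

\subsubsection*{On drift conditions}

A kernel satisfying~\eqref{eqn:minor} is irreducible and aperiodic, and all balls are small sets. The following form of the Foster--Lyapunov criteria therefore applies.

\begin{thms}[Theorems 11.3.4, 13.3.3 and 15.0.1 in~\cite{MT}]
Let $\cK$ satisfy~\eqref{eqn:minor}. Let $V:\Real^d\to[0,\infty)$ be continuous, with $\cK V$ locally bounded.
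\begin{enumerate}
\item[(F)] If $\limsup_{|q|\to\infty}(\cK V-V)(q)<0$, then $\cK$ has a unique invariant probability measure $\nu$, and the chain converges to $\nu$ in total variation from every initial law.
\item[(G)] If $V\ge1$ and $\limsup_{|q|\to\infty}\cK V(q)/V(q)<1$, then in addition $\|\cK^k(q,\cdot)-\nu\|_{TV}\le K\,V(q)\gamma^k$ for some $K<\infty$ and $\gamma<1$.
\end{enumerate}
\end{thms}

We call the convergence \emph{geometric} when the conclusion of (G) holds. To rule out invariant measures we use a standard fact.

\begin{lem}\label{lem:incr}
If real random variables $Y,Y'$ have the same law and $\ex(Y'-Y)^-<\infty$, then $\ex(Y'-Y)=0$.
\end{lem}

\begin{proof}
Let $\phi_n$ be the projection of $\Real$ onto $[-n,n]$. The positive and negative parts of $\phi_n(Y')-\phi_n(Y)$ have equal expectations, and they increase to those of $Y'-Y$.
\end{proof}

\subsubsection*{A criterion for convergence}

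\begin{thm}\label{thm:main}
Let Assumption~\ref{asm:time} hold, with $W=0$ and $\ex\beta<\infty$. Define the averaged potential
\[
\bar U(q)=\ex\big[T^2(U(q)-U(0))\big].
\]
The following are equivalent.
\begin{enumerate}
\item[(i)] $\int_{\Real^d}e^{-\bar U(q)}\,dq<\infty$.
\item[(ii)] There is a probability measure $\nu$ such that, for every initial law, the law of $O_k$ converges to $\nu$ in total variation.
\item[(iii)] For some initial law, the sequence $(O_k)$ is tight.
\end{enumerate}
If these hold and $\ex e^{\lambda\beta}<\infty$ for some $\lambda>0$, the convergence is geometric.
\end{thm}

For standard HMC with a fixed $T$, the hypothesis $\ex\beta<\infty$ just says that $\ex|\nabla U(0)|<\infty$.

\begin{proof}
We have $\bar U(q)=\ex[T^2g]\cdot q+\ex D(q)$. So $\bar U$ is finite and convex, with $\bar U(0)=0$ and $\nabla\bar U(0)=\ex[T^2g]$.

If the closed convex set $\{\bar U\le0\}$ is bounded, then $\bar U$ is positive on a large sphere. By convexity it grows at least linearly, and (i) holds. If the set is unbounded, there is a unit vector $v$ with
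\begin{equation}\label{eqn:ray}
\bar U(rv)\le0\qquad\text{for all }r\ge0 .
\end{equation}
Then $\bar U(q+rv)\le\frac12\bar U(2q)$, so $\bar U$ is bounded above on a half-infinite tube, and (i) fails.

Clearly (ii) implies (iii).

\medskip\noindent
{\bf (i) implies (ii):} Under (i), $\bar U$ tends to infinity, and we move the origin to one of its minimizers. Since $LT^2\le\pi^2$, this changes $\beta$ by a bounded amount. Now $\ex[T^2g]=0$. Hence $\ex b=0$ and $\bar U=\ex D$.

For the motion started at $q$, put
\[
\Delta(q)=\max\{|Q(T)|-|q|,\,-12\beta-1\}.
\]
By~\eqref{eqn:crude}, $|\Delta(q)|\le12\beta+1$. We claim that
\begin{equation}\label{eqn:drift}
\limsup_{|q|\to\infty}\ex\Delta(q)<0 .
\end{equation}
Choose a sequence $q_n$ along which this upper limit is attained, with $|q_n|\to\infty$ and $q_n/|q_n|\to v$. Fix $r>0$ with $\bar U(rv)>0$ and put $\xi=D(rv)/r$. Then $\xi\ge0$ and $\ex\xi>0$. Since $D$ is convex and $D(0)=0$,
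\[
\liminf_n\frac{D(q_n)}{|q_n|}\ge\lim_n\frac{D(rq_n/|q_n|)}{r}=\xi .
\]
On the event $\{m>0\}$, inequality~\eqref{eqn:crude} shows that $|Q(T)|-|q_n|\to-\infty$. On the event $\{m=0\}$, inequality~\eqref{eqn:forced}, Young's inequality and $0<c<1$ give
\begin{equation}\label{eqn:young}
|Q(T)|^2-|q|^2\le2q\cdot b-\frac c2D(q)+\frac{330}c\beta^2 .
\end{equation}
Because $|Q(T)|-|q|\le(|Q(T)|^2-|q|^2)/(2|q|)$, on this event
\[
\limsup_n\big(|Q(T)|-|q_n|\big)\le v\cdot b-c\xi/4 .
\]
Also $-12\beta-1\le v\cdot b-1$. In both cases, therefore,
\[
\limsup_n\Delta(q_n)\le v\cdot b-\min\{c\xi/4,1\}.
\]
The right side has negative expectation. Fatou's lemma, with the integrable majorant $12\beta+1$, proves~\eqref{eqn:drift}. Criterion (F) with $V(q)=|q|$ now gives (ii).

Suppose that $\beta$ has an exponential moment, and take $V(q)=e^{\lambda|q|}$. Then
\[
\frac{\cK V(q)}{V(q)}\le\ex e^{\lambda\Delta(q)}
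\le1+\lambda\,\ex\Delta(q)+\lambda^2\,\ex\big[(12\beta+1)^2e^{\lambda(12\beta+1)}\big].
\]
By~\eqref{eqn:drift}, criterion (G) applies for small $\lambda>0$.

\medskip\noindent
{\bf (iii) implies (i):} Under (iii) there is an invariant probability measure. We take it as the law of $O_0$. Suppose that~\eqref{eqn:ray} holds, and let
\[
\ell=\lim_{r\to\infty}T^2\,\frac{U(rv)-U(0)}r .
\]
The quotients increase with $r$ and are at least $T^2g\cdot v$. By monotone convergence, $\ell$ is integrable and $\ex\ell\le0$. For every $x$ we have $U(rv)\ge U(x)+\nabla U(x)\cdot(rv-x)$, so $T^2v\cdot\nabla U(x)\le\ell$. Integrating~\eqref{eqn:motion} twice gives
\[
v\cdot O_1-v\cdot O_0\ge\zeta:=Tv\cdot p-\ell/2,\qquad \ex\zeta\ge0 .
\]
By Lemma~\ref{lem:incr} the left side has mean zero, so it equals $\zeta$ almost surely. Now $\zeta$ is independent of $O_0$, and $v\cdot O_0+\zeta$ has the law of $v\cdot O_0$. Hence $\ex e^{it\zeta}=1$ for all small $t$. But conditioning on the data gives
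\[
|\ex e^{it\zeta}|\le\ex\exp\big(-\tfrac12t^2T^2\,v^\top\Gamma v\big)<1\qquad(t\ne0),
\]
a contradiction.
\end{proof}

\begin{rem}
The first part of the proof shows that (i) is unchanged when $\bar U$ is multiplied by a positive constant. Consider, for example, logistic regression with a flat prior and uniformly drawn minibatches. A small minibatch gives an improper target, and no potential is strongly convex. For a fixed $T$ with $T\sqrt L<1+\pi/2$, Theorem~\ref{thm:main} says that the chain converges exactly when the full posterior is proper, and that the convergence is then geometric.
\end{rem}

In general $\nu$ differs from the averaged target, as the Gaussian moments computed in~\cite{LN} show. Its mean potential can still be bounded explicitly.

\begin{cor}[Mean potential of the limit]
In Theorem~\ref{thm:main}, let $T$ and $L$ be deterministic, with $m=0$ and $\Gamma=I$, and assume (i). Let $q_*$ minimize $\bar U$, and suppose that $\sigma^2=\ex|\nabla U(q_*)|^2<\infty$. Then
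\[
\int\ex\big[U(q)-U(q_*)\big]\,\nu(dq)\le\frac{330}{c^2}\big(4d+T^2\sigma^2\big).
\]
\end{cor}

\begin{proof}
Take $q_*=O_0=0$. Taking expectations in~\eqref{eqn:young} and summing over the steps gives
\[
\frac1n\sum_{k<n}\ex\bar U(O_k)\le\frac{660}{c^2}\,\ex\beta^2
\le\frac{660}{c^2}\big(2T^2d+\tfrac12T^4\sigma^2\big).
\]
Replace $\bar U\ge0$ by $\min\{\bar U,j\}$, let $n\to\infty$ and then $j\to\infty$, and divide by $T^2$.
\end{proof}

\subsubsection*{Logarithmic moments and non-convex perturbations}

\begin{thm}\label{thm:log}
Let Assumption~\ref{asm:time} hold, with $W$ arbitrary and $\beta$ given by~\eqref{eqn:beta}. Suppose that
\[
\liminf_{|q|\to\infty}\frac{\ex D(q)}{|q|^2}>0\qquad\text{and}\qquad\ex\log(1+\beta)<\infty .
\]
Then there is a unique invariant probability measure, and the law of $O_k$ converges to it in total variation for every initial law. If $\ex\beta^\alpha<\infty$ for some $\alpha>0$, the convergence is geometric.
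\end{thm}

\begin{proof}
Put $\eta(q)=cD(q)/|q|^2$, which lies in $[0,1]$ by~\eqref{eqn:rest}. For every $\varepsilon>0$,
\[
\ex\eta(q)\ge\varepsilon\Big(\frac{\ex D(q)}{|q|^2}-\frac{\pi^2}2\,\Prob[c<\varepsilon]\Big).
\]
Since $c>0$ almost surely, a small $\varepsilon$ gives $\liminf_{|q|\to\infty}\ex\eta(q)>0$. By~\eqref{eqn:crude}, $|Q(T)|\le(1-\eta/2)|q|+12\beta$. So for $|q|\ge1$,
\begin{equation}\label{eqn:ratio}
\frac{1+|Q(T)|}{1+|q|}\le1-\frac\eta4+\frac{12\beta}{1+|q|}
\le\Big(1-\frac\eta4\Big)\Big(1+\frac{16\beta}{1+|q|}\Big).
\end{equation}
For $V(q)=\log(1+|q|)$ we obtain
\[
(\cK V-V)(q)\le-\tfrac14\ex\eta(q)+\ex\log\Big(1+\frac{16\beta}{1+|q|}\Big).
\]
The last term tends to $0$ by dominated convergence, and (F) applies.

For the second statement we may assume $\alpha\le1$. With $V(q)=(1+|q|)^\alpha$, the first inequality in~\eqref{eqn:ratio} gives
\[
\frac{\cK V(q)}{V(q)}\le1-\frac\alpha4\,\ex\eta(q)+\frac{12^\alpha\,\ex\beta^\alpha}{(1+|q|)^\alpha},
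\]
and (G) applies. In both cases $\cK V$ is locally bounded, because $|Q(T)|\le|q|+12\beta$.
\end{proof}

\begin{rem}
The admissible times in Theorem~\ref{thm:log} do not depend on $W$. For instance, a finite mixture of Gaussians with a common covariance has a potential $U+W$ with $U$ quadratic and $\nabla W$ bounded and Lipschitz. For random targets of this kind, the distances between the modes place no restriction on $T$.
\end{rem}

We now return to the setting of~\cite{LN}. A Gaussian target $\Normal(M,\Sigma_{\mathfrak f})$, an auxiliary covariance $\Sigma_{\mathfrak g}$ commuting with $\Sigma_{\mathfrak f}$, and a time $t$ determine the matrix $C=\cos\big(t(\Sigma_{\mathfrak f}\Sigma_{\mathfrak g})^{-1/2}\big)$. By~\cite[Proposition~1]{LN}, one step from $q$ has the law
\begin{equation}\label{eqn:gauss}
\Normal\big(M+C(q-M),\,(I-C^2)\Sigma_{\mathfrak f}\big).
\end{equation}
That paper works under the condition $0<C<I$. The proof of its Theorem~2 also uses finite logarithmic moments of the increments of the recursion, which is condition~\eqref{eqn:logs} below.

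\begin{cor}[Gaussian targets]\label{cor:gauss}
Let $(M,\Sigma_{\mathfrak f},\Sigma_{\mathfrak g},t)$ be drawn i.i.d.\ at each step, with commuting covariances and $0<C<I$ almost surely. If
\begin{equation}\label{eqn:logs}
\ex\log^+|(I-C)M|+\ex\log^+\|(I-C^2)\Sigma_{\mathfrak f}\|<\infty,
\end{equation}
then the outputs converge in total variation from every initial law. The convergence is geometric if both norms in~\eqref{eqn:logs} have a finite moment of some positive order.
\end{cor}

\begin{proof}
The matrix $H=\arccos C$ has its spectrum in $(0,\pi/2)$ and commutes with $\Sigma_{\mathfrak f}$. Take $U(q)=\frac12|H(q-M)|^2$, $W=0$, $T=1$ and $\Gamma=H^2\Sigma_{\mathfrak f}$. Then
\[
Q(1)=M+C(q-M)+H^{-1}\sin(H)\,p
\]
has the law~\eqref{eqn:gauss}. Assumption~\ref{asm:time} holds with $m=0$ and $L=\pi^2/4$. Moreover $\ex D(q)=\frac12q^\top\ex[H^2]q$, and $\ex[H^2]$ is positive definite. On $(0,\pi/2)$, both $x^2/(1-\cos x)$ and $x^2/\sin^2x$ are at most $\pi^2/4$. Hence
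\[
|g|\le\tfrac{\pi^2}4|(I-C)M|,\qquad \|\Gamma\|\le\tfrac{\pi^2}4\|(I-C^2)\Sigma_{\mathfrak f}\|,
\]
and Theorem~\ref{thm:log} applies.
\end{proof}

\subsection{Two potentials, divergence in the univariate case}
\label{sec:sharp}

In this subsection $T$ is fixed, the momenta are standard Gaussian, and a fair coin selects one of two potentials $U_+,U_-$ at each step.

\begin{thm}\label{thm:sharp}
Let $d\ge1$ and $L>0$. In each of the following cases there are potentials $U_\pm$ whose average is a positive definite quadratic form and which have the stated property.
\begin{enumerate}
\item[(a)] Let $T\sqrt L=1+\pi/2$. Then $U_\pm\in\cC(0,L)$, and $(O_k)$ is not tight for any initial law.
\item[(b)] Let $T\sqrt L>1+\pi/2$. Then $U_\pm$ are real-analytic and belong to $\cC(m,L)$ for some $m>0$. There is $\chi>0$ such that $k^{-1}\log|O_k|\to\chi$ almost surely, for every initial law.
\item[(c)] Let $0<m<L$, and let $T>T_*(m,L)$ be sufficiently close to $T_*(m,L)$. Then $U_\pm\in\cC(m,L)$, and $\ex|O_k|^r\to\infty$ for all large $r$ and every starting point.
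\end{enumerate}
\end{thm}

\begin{proof}
It suffices to treat $d=1$. In higher dimension we add $\frac L2\sum_{j\ge2}q_j^2$ to both potentials. The first coordinate then evolves as before. The other coordinates satisfy linear recursions with multiplier $\cos(T\sqrt L)$ and i.i.d.\ Gaussian increments, so they grow at most linearly.

In case (b) we first decrease $L$, if necessary, so that $1+\pi/2<T\sqrt L<\pi$. In all cases we then scale to $L=1$. For $\epsilon\in\{0,1\}$ define $U^\epsilon_\pm$ by
\[
U^\epsilon_\pm(0)=0,\qquad
(U^\epsilon_\pm)'(x)=mx+\frac{1-m}2\Big(x\pm\sqrt{\epsilon+x^2}\Big).
\]
These potentials belong to $\cC(m,1)$, and each pair has average $(1+m)x^2/4$. The potential $U^0_\pm$ equals $x^2/2$ where $\pm x\ge0$, and $mx^2/2$ elsewhere. The potential $U^1_\pm$ is real-analytic, and its derivative differs from that of $U^0_\pm$ by at most $1/2$.

\medskip\noindent
{\bf Part (a):} Take $m=0$ and $U_\pm=U_\pm^0$, and start from $x>0$. Under $U_-$ the motion is free as long as it stays nonnegative, so $|Q(T)|\ge(x+Tp)^+$.

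Under $U_+$ we claim that $|Q(T)|\ge(x-p)^+$. Write $(x,p)=R(\cos\phi,\sin\phi)$ with $|\phi|<\pi/2$. The claim is trivial for $\phi>\pi/4$. For $\phi\le\pi/4$, the motion is $R\cos(t-\phi)$ until it reaches the origin at time $\pi/2+\phi<T$. It then continues with speed $R$, so $|Q(T)|=R(1-\phi)$. It remains to check that
\[
1-\phi-\cos\phi+\sin\phi\ge0 .
\]
For $\phi\le0$ this follows from $\sin\phi\ge\phi$. On $[0,\pi/4]$ the left side vanishes at $0$ and has derivative $\sin\phi+\cos\phi-1\ge0$.

Both bounds extend to $x=0$ by continuity, and their mirror images hold for $x<0$. Consequently
\[
|O_1|-|O_0|\ge-T|p|,\qquad \ex\big[\,|O_1|\;\big|\;O_0=x\big]>|x|\quad\text{for every }x .
\]
By Lemma~\ref{lem:incr} there is no invariant probability measure. As the kernel is Feller, $(O_k)$ is never tight.

\medskip\noindent
{\bf Part (b):} Take $m=\mu^2$ with $0<\mu T<\pi/2$, and $U_\pm=U^1_\pm$. Say that step $k$ \emph{matches} if the sign of its potential is the sign of $O_{k-1}$, with $0$ counted as positive. Under $U^0_\pm$, the motion from rest multiplies the distance to the origin by
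\[
A_k=\begin{cases}s=\mu^{-1}\sin(\mu(T-\pi/2))&\text{if step $k$ matches,}\\ \cos(\mu T)&\text{otherwise.}\end{cases}
\]
Corollary~\ref{cor:pert}, applied to $U^0_\pm$ with $W=U^1_\pm-U^0_\pm$, gives
\begin{equation}\label{eqn:affine}
\big|\,|O_k|-A_k|O_{k-1}|\,\big|\le Z_k:=12T|p_k|+3T^2 .
\end{equation}
Since the coin is fair, each step matches with probability $1/2$, independently of the past and of $p_k$. So the pairs $(A_k,Z_k)$ are i.i.d., with a law that does not depend on $O_0$. As $\mu\to0$ we have $s\cos(\mu T)\to T-\pi/2>1$. Fix $\mu$ so small that $\chi=\ex\log A_1>0$.

Let $\Pi_k=A_1\cdots A_k$. By the strong law of large numbers, $k^{-1}\log\Pi_k\to\chi$ and $Z=\sum_kZ_k/\Pi_k<\infty$ almost surely. By~\eqref{eqn:affine}, the ratio $|O_k|/\Pi_k$ converges to a finite limit that is at least $|O_0|-Z$. Hence the event $E=\{k^{-1}\log|O_k|\to\chi\}$ satisfies $\Prob_x[E]\ge1/2$ for all sufficiently large $|x|$.

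The event $E$ is shift invariant, and~\eqref{eqn:minor} holds because $T<\pi$. It follows that $\inf_x\Prob_x[E]>0$. By the Markov property and L\'evy's zero-one law, $\Prob_{O_k}[E]\to\mathbf 1_E$ almost surely. Thus $E$ has probability one.

\medskip\noindent
{\bf Part (c):} Take $U_\pm=U^1_\pm$ with the given $m=\mu^2<1$. For $T$ slightly larger than $T_*$ we have $T<\pi$, $\mu(T-\pi/2)<\pi/2$ and $s>1$. As in~\eqref{eqn:affine},
\[
|O_k|+Z_k\ge s\,\mathbf 1\{\text{step $k$ matches}\}\,|O_{k-1}| .
\]
Taking $L^r$ norms gives $\|O_k\|_r\ge2^{-1/r}s\,\|O_{k-1}\|_r-\|Z_1\|_r$. If $s^r>2$, then $\|O_k\|_r\to\infty$ from every sufficiently distant starting point. By~\eqref{eqn:minor}, the first step reaches such points with positive probability from any start.
\end{proof}

\begin{rem}
Parts (a) and (b) show that the range $T\sqrt L<1+\pi/2$ in Theorems~\ref{thm:main} and~\ref{thm:log} cannot be enlarged for convex potentials. This threshold is not seen with Gaussian targets and a fixed kinetic energy, where the multipliers are cosines and have norm at most one for every $T$. For a fixed $m\in(0,L)$, part (c) and Proposition~\ref{prop:moments} identify $T_*(m,L)$ as the first threshold for the boundedness of all moments. We do not claim that it is also the threshold for convergence within $\cC(m,L)$.
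\end{rem}

\begin{thebibliography}{99}

\bibitem{CFG} T.~Chen, E.~B. Fox, C.~Guestrin, Stochastic gradient Hamiltonian Monte Carlo, \emph{Proc. 31st ICML} (2014), 1683--1691.

\bibitem{Bet} M.~Betancourt, The fundamental incompatibility of Hamiltonian Monte Carlo and data subsampling, arXiv:1502.01510 (2015).

\bibitem{LN} Y.~Lu, T.~J. Nowicki, On Hamiltonian Monte Carlo for Gaussian random variables with random Hamiltonians, arXiv:2602.24256 (2026).

\bibitem{CV} Z.~Chen, S.~S. Vempala, Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions, \emph{Theory of Computing} 18(9) (2022), 1--18.

\bibitem{MS} O.~Mangoubi, A.~Smith, Mixing of Hamiltonian Monte Carlo on strongly log-concave distributions: continuous dynamics, \emph{Ann. Appl. Probab.} 31 (2021), 2019--2045.

\bibitem{DF} P.~Diaconis, D.~Freedman, Iterated random functions, \emph{SIAM Review} 41 (1999), 45--76.

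\bibitem{BEZ} N.~Bou-Rabee, A.~Eberle, R.~Zimmer, Coupling and convergence for Hamiltonian Monte Carlo, \emph{Ann. Appl. Probab.} 30 (2020), 1209--1250.

\bibitem{CM} M.~Chak, P.~Monmarch\'e, Reflection coupling for unadjusted generalized Hamiltonian Monte Carlo in the nonconvex stochastic gradient case, \emph{IMA J. Numer. Anal.} (2025); arXiv:2310.18774.

\bibitem{MSWW} S.~Mitra, V.~Srinivasan, X.~Wang, A.~Wibisono, Accelerated mixing time of randomized Hamiltonian Monte Carlo, arXiv:2607.12902 (2026).

\bibitem{WSF} X.~Wang, V.~Srinivasan, Q.~Fu, S.~Mitra, A.~Wilson, A.~Wibisono, Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time, arXiv:2606.17260 (2026).

\bibitem{NSW} D.~Needell, N.~Srebro, R.~Ward, Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm, \emph{Math. Program.} 155 (2016), 549--573.

\bibitem{DMS} A.~Durmus, \'E.~Moulines, E.~Saksman, Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo, \emph{Ann. Statist.} 48 (2020), 3545--3564.

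\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, 2004.

\bibitem{MT} S.~Meyn, R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.

\end{thebibliography}

\end{document}
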